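# Limits of exact solvability for the priors of finite Bayesian neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The single-input prior of a finite linear or ReLU network with Gaussian weights can be written in terms of Meijer $G$-functions, provided that the network has no biases. Whether this solution extends to networks with biases was left open. Here, we determine exactly when it does. We allow any finite formula built from $G$-functions of arbitrary order by composition, algebraic operations, differentiation, and indefinite integration. For a ReLU network, Gaussian biases in any one layer after the first rule out every such formula for the prior density. The same holds for linear networks, apart from one exceptional family. We also determine how much more is needed. When every layer has biases, the prior of a ReLU network of depth $d$ can be built from solutions of linear differential equations of order $2^d-1$. It cannot be built from $G$-functions together with equations of lower order. For linear networks, we give the exact threshold in terms of the parities of the widths.

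## 1 Introduction

The prior over the outputs of a Bayesian neural network becomes Gaussian at infinite width [1]. At finite width, it is usually described through asymptotic expansions [2, 3] or tail bounds [4]. An exception is the exact solution of Zavatone-Veth and Pehlevan [5], found in parallel by Noci et al. [6]. For one input, the prior density of a deep linear network is a Meijer $G$-function, and that of a ReLU network is a finite mixture of such functions. At depth $d$, each of these functions solves a linear differential equation of order $d$.

These solutions assume that the network has no biases. Zavatone-Veth and Pehlevan name the removal of this assumption as an open direction. There is reason to expect an extension, since Gaussian biases preserve rotational invariance and only add a constant to each conditional variance. In this paper, we show that the extension is impossible in a precise sense. Our contributions are the following:

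- We classify the linear and ReLU networks whose prior density has a closed form in $G$-functions (§3). The classification covers all depths, widths, and variances, and permits arbitrary nesting of $G$-functions. The only solvable cases beyond [5] are networks with biases in the first layer alone, and one family of linear networks.

- For networks with biases in every layer, we find the exact order of the differential equations that must be added to the $G$-functions to express the prior (§3). This order is exponential in depth. We construct an explicit equation for the prior and trace the obstruction to its asymptotic behavior (§4).

To our knowledge, these are the first impossibility results for exact formulas for network priors. They hold however small the non-zero bias variances are.

## 2 Preliminaries

We consider a network of depth $d\ge2$ and widths $n_1,\dots,n_d$, evaluated at a fixed input $\mathbf x\neq\mathbf 0$:

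$$\mathbf h_1=W_1\mathbf x+\mathbf b_1,\qquad \mathbf h_\ell=W_\ell\,\phi(\mathbf h_{\ell-1})+\mathbf b_\ell\quad(2\le\ell\le d).$$

The activation $\phi$ is the identity or the ReLU. All parameters are independent, with $[W_\ell]_{ij}\sim\mathcal N(0,\sigma_\ell^2)$ and $[\mathbf b_\ell]_i\sim\mathcal N(0,\beta_\ell^2)$, where $\sigma_\ell>0$ and $\beta_\ell\ge0$. We set

$$\kappa_1^2=\sigma_1^2\Vert\mathbf x\Vert^2+\beta_1^2,\quad c_1=1,\qquad \kappa_\ell=\sigma_\ell\kappa_{\ell-1},\quad c_\ell=\frac{\beta_\ell^2}{2^{\ell-1}\kappa_\ell^2}\quad(\ell\ge2).$$

Let $Y_\ell=\Vert\phi(\mathbf h_\ell)\Vert^2/(2^\ell\kappa_\ell^2)$ for $\ell<d$, and let $Y_d=\Vert\mathbf h_d\Vert^2/(2^d\kappa_d^2)$. Given the preceding layers, $\mathbf h_\ell$ is an isotropic Gaussian vector with variance $2^{\ell-1}\kappa_\ell^2(Y_{\ell-1}+c_\ell)$. Hence

$$Y_0=0,\qquad Y_\ell=Z_\ell\,(Y_{\ell-1}+c_\ell),\qquad Z_\ell\sim\mathrm{Gamma}(a_\ell,1),\tag{1}$$

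with independent $Z_\ell$. In a linear layer or the output layer, $a_\ell=n_\ell/2$. In a hidden ReLU layer, $2a_\ell\sim\mathrm{Binomial}(n_\ell,1/2)$ counts the active units, and $Z_\ell=0$ if $a_\ell=0$.

We write $f_\ell$ for the density of $Y_\ell$ on $(0,\infty)$. Away from the origin, the prior density is

$$p_d(\mathbf h_d\mid\mathbf x)=\frac{\Gamma(n_d/2)}{(2^d\pi\kappa_d^2)^{n_d/2}}\;y^{1-n_d/2}f_d(y),\qquad y=\frac{\Vert\mathbf h_d\Vert^2}{2^d\kappa_d^2}.$$

It therefore suffices to study $f_d$. We write $\partial=d/dy$ and $\theta=y\partial$.

We next define what counts as a formula. For $r\ge1$, an *$r$-tower* is a finite chain of differential fields with constants $\mathbb C$, starting from $\mathbb C(y)$. Each field is obtained from the preceding field $K$ by adjoining an element $w$ and its derivatives, where one of the following holds:

- **(a)** $w$ is algebraic over $K$.
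- **(b)** $\partial w\in K$.
- **(c)** $w$ solves a homogeneous linear differential equation of order at most $r$ with coefficients in $K$.
- **(d)** $w$ solves a hypergeometric equation $[P(\theta_u)-u\,Q(\theta_u)]w=0$. Here $u\in K$ is non-constant, $\theta_u=(u/\partial u)\,\partial$, and $P,Q$ are complex polynomials of any degrees, not both zero.

Step (d) includes $w=G^{m,n}_{p,q}(u)$ for every Meijer $G$-function [7, §16.21] and every previously constructed argument $u$. We define

$$\rho(f)=\min\{r\ge1: f\text{ lies in an }r\text{-tower}\},$$

and say that $f$ has a *closed form* if $\rho(f)=1$.

Any finite formula built from elementary functions and $G$-functions by composition, algebraic operations, differentiation, and indefinite integration is a closed form. The formula need only hold on some interval, and its constants may depend arbitrarily on the network. Using $\Vert\mathbf h_d\Vert$ in place of $y$ does not change $\rho$, because the change of variable is algebraic.

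## 3 Solvability of the priors of finite deep networks

We now state our main results. Their proofs are given in Appendices A–D.

### 3.1 Two-layer linear networks

We begin with one hidden layer and $\beta_2>0$. The characteristic function is elementary:

$$\varphi_2(\mathbf q\mid\mathbf x)=e^{-\beta_2^2\Vert\mathbf q\Vert^2/2}\,(1+\kappa_2^2\Vert\mathbf q\Vert^2)^{-n_1/2}.$$

Whether it can be inverted in closed form depends on the parity of the width:

$$\rho(f_2^{\rm lin})=\begin{cases}1,& n_1\text{ even},\\ 3,& n_1\text{ odd}.\end{cases}\tag{2}$$

For $n_1=2$ and $n_2=1$, the output is the sum of a Laplace variable and a Gaussian, and its density can be written with error functions. For $n_1=n_2=1$, the output has the form $X_1X_2+X_3$ with independent centered Gaussians $X_i$. The density of $X_1X_2$ is a Bessel function, but by (2) the density of $X_1X_2+X_3$ has no closed form.

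### 3.2 General deep linear networks

For a linear network of any depth and widths,

$$\rho(f_d^{\rm lin})=1\iff \beta_\ell=0\text{ for all }\ell\ge3,\ \text{ and either }\beta_2=0\text{ or }n_1\text{ is even}.\tag{3}$$

Biases in the first layer only change $\kappa_1$. The one substantially new solvable family thus has even $n_1$ and biases confined to the first two layers. We solve it in Appendix A.2.

Now suppose that $\beta_2,\dots,\beta_d>0$. Let $J$ be the index of the first hidden layer of even width, with $J=d$ if there is none. Except in the solvable case $d=2$, $J=1$, we have

$$\rho(f_d^{\rm lin})=2^d-2^{d-J}.\tag{4}$$

This is always at least $2^{d-1}$.

The lower bound in (4) applies in particular to any single linear differential equation for $f_d$ with polynomial coefficients. It also excludes any finite sequence of lower-order equations, even when the coefficients of each are built from $G$-functions and the solutions of earlier equations.

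### 3.3 Deep ReLU networks

For ReLU networks, the widths play no role:

$$\rho(f_d^{\rm ReLU})=1\iff\beta_2=\dots=\beta_d=0.\tag{5}$$

Thus the formulas of [5], with $\kappa_1$ adjusted, already cover every solvable ReLU network in this class. If instead $\beta_2,\dots,\beta_d>0$, then

$$\rho(f_d^{\rm ReLU})=2^d-1.\tag{6}$$

Parity drops out because, with positive probability, every hidden layer has an odd number of active units. We show that the other terms of the mixture cannot cancel the contribution of this event. At depth ten, the bias-free prior is a sum of solutions of equations of order $10$, while the prior with biases requires order $1023$.

## 4 Properties of the differential equations

This section describes the structure behind (2)–(6).

### 4.1 An explicit equation

Fix the shapes $a_\ell$, which for a ReLU network means conditioning on the numbers of active units. Write $z^{\overline m}=z(z+1)\cdots(z+m-1)$. On the span of the operators $y^i\partial^j$ with $0\le i\le j+1$, define the linear map

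$$\mathcal S_{a,c}(y^i\partial^j)=\sum_{k=0}^i\binom ik(-c)^{i-k}\,(\theta+a)^{\overline{j-k+1}}\;y^k\partial^j .$$

Then, with a star denoting the formal adjoint,

$$\mathcal A_0=-y,\qquad \mathcal A_\ell=\mathcal S_{a_\ell,c_\ell}(\mathcal A_{\ell-1}),\qquad \mathcal A_\ell^*f_\ell=0.\tag{7}$$

The operator $\mathcal A_d$ has order at most $2^d-1$. For example,

$$\mathcal A_2=(\theta+a_2)(\theta+a_1+c_2)-c_2(\theta+a_2)(\theta+a_2+1)\partial-y.$$

Without biases, (7) gives the hypergeometric operator $\prod_\ell(\theta+a_\ell)-y$. With biases in every layer and odd hidden widths, (4) shows that no equation has lower order than (7).

### 4.2 Asymptotic behavior

Unrolling (1) gives $Y_d=\sum_{\ell=1}^d c_\ell Z_\ell\cdots Z_d$. Taken alone, the $\ell$-th term describes a bias-free network of depth $e=d-\ell+1$. Correspondingly, the equation for the prior has formal solutions at infinity with exponential parts

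$$\exp\!\big[-e\,(y/c_\ell)^{1/e}\big]\tag{8}$$

for the layers with $c_\ell>0$. In a hypergeometric equation, by contrast, only one power of the variable occurs in the exponentials.

This difference is not enough to prove anything, since sums and products of $G$-functions can display several powers. We exclude sums by showing that different powers in (8) occur within one irreducible factor of the equation (Appendix B). We exclude products through the differential Galois group of that factor, which in the setting of (4) and (6) contains the full special linear group (Appendix C). Finally, we show that nesting $G$-functions cannot remove the obstruction (Appendix D).

## 5 Related work

The closest results are the bias-free solutions of Zavatone-Veth and Pehlevan [5] and Noci et al. [6], from which we take the decomposition by numbers of active units. Hanin and Zlokapa [8] later obtained $G$-function formulas for inference in deep linear networks, and Coulson and Wells [9] used the prior of [5] in decision theory. Both work without biases. Finite-width expansions [2, 3] and tail bounds [4] apply more broadly, but do not address whether exact formulas exist.

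The operator $\mathcal A_d$ is a Stein operator for $Y_d$. Its construction follows the approach of Gaunt, Mijoule, and Swan to products of independent variables [10]. They raise the question of minimal order for such operators in [11].

Our lower bounds draw on differential Galois theory [12]. The study of solvability by lower-order equations follows Singer [13]. Fresán and Jossen [14] used simple Galois groups to construct an $E$-function that is not a polynomial in hypergeometric $E$-functions. Related results for regular singular equations, with rational or algebraic arguments, appear in [15, 16]. Roques and Singer [17] compare exponential parts to study algebraic relations between hypergeometric series. We borrow these ideas, along with Katz's use of Fourier transforms and tori to compute Galois groups [18, 19]. Our treatment of transcendental arguments is in the spirit of the differential Ax–Schanuel theorem [20], although we give a direct proof.

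## 6 Conclusions

We have determined how far the exact single-input prior densities of [5] extend to networks with Gaussian biases. First-layer biases and one family of linear networks remain solvable, and no other case has a closed form. With biases in every layer, the order of the equations needed roughly doubles with each added layer.

These results concern finite formulas in special functions of one variable. They do not exclude infinite series, multivariate hypergeometric functions, or efficient numerical evaluation through (1). Whether similar obstructions hold for the joint prior at several inputs, the other direction raised in [5], is not settled by our argument.

# Supplemental Information

## A Derivation of the upper bounds

### A.1 The differential equation

We prove by induction that $\mathbb E[(\mathcal A_\ell\chi)(Y_\ell)]=0$ for every smooth $\chi$ whose derivatives all grow at most polynomially. This implies (7). The case $\ell=0$ holds because $Y_0=0$.

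For $Z\sim\mathrm{Gamma}(a,1)$ and integers $t\ge0$, integration by parts gives

$$\mathbb E\big[Z^t\,((\theta+a+t)\chi)(Zx)\big]=\mathbb E\big[Z^{t+1}\chi(Zx)\big].$$

This is also true for $a=0$. Set $\psi(x)=\mathbb E[Z\chi(Zx)]$. Applying the identity for $t=0,\dots,j-k$ yields

$$\mathbb E\big[\big((\theta+a)^{\overline{j-k+1}}y^k\partial^j\chi\big)(Zx)\big]=x^k\,\mathbb E\big[Z^{j+1}\chi^{(j)}(Zx)\big]=x^k\psi^{(j)}(x).$$

Therefore $\mathbb E[(\mathcal S_{a,c}(y^i\partial^j)\chi)(Zx)]=(x-c)^i\psi^{(j)}(x)$. We put $x=Y_{\ell-1}+c_\ell$ and apply the induction hypothesis to $\psi(\,\cdot+c_\ell)$, which completes the step.

The map $\mathcal S_{a,c}$ sends order $j$ to order at most $2j+1$, so $\mathcal A_\ell$ has order at most $2^\ell-1$. Assign weight $i-j$ to $y^i\partial^j$. The map never raises weights, and it sends $-y$ to $-y+c(\theta+a)$. Taking adjoints preserves weights, so

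$$\mathcal A_\ell^*=-y+(\text{terms of weight}\le0).\tag{A.1}$$

In particular, this operator is non-zero. It has no formal solution $y^s(1+O(1/y))$ at infinity, since nothing could cancel the term $-y^{s+1}$.

### A.2 The solvable cases

If $c_2=\dots=c_d=0$, equation (7) is hypergeometric. The linear and ReLU priors then have closed forms, as in [5].

Now consider a linear network with $a_1$ an integer, $c=c_2>0$, and $c_\ell=0$ for $\ell\ge3$. The density $F$ of $Z_2\cdots Z_d$ is a $G$-function satisfying $P(\theta)F=yF$, where $P(\theta)=\prod_{\ell\ge2}(a_\ell-1-\theta)$. The density of $Z_1+c$ on $(c,\infty)$ is a polynomial times $e^{-z}$. Hence $f_d$ is a linear combination of

$$I_p(y)=\int_c^\infty F(y/z)\,z^{p-1}e^{-z}\,dz,\qquad 0\le p<a_1.$$

Differentiation under the integral and integration by parts give

$$P(\theta)I_p=yI_{p-1},\qquad(\theta-p+1)I_{p-1}+I_p=c^{p-1}e^{-c}F(y/c).$$

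Eliminating $I_{p-1}$, we obtain

$$\big[(\theta-p)P(\theta)+y\big]I_p=c^{p-1}e^{-c}\,yF(y/c).$$

The operator on the left is hypergeometric, and the right side has a closed form. Variation of constants then gives a closed form for $I_p$, and hence for $f_d$.

## B Derivation of a large irreducible factor

### B.1 Factors and their local data

Let $f$ solve a linear differential equation over $\mathbb C(y)$. A *factor* of $f$ is a composition factor of the differential module $\mathbb C(y)[\partial]f$. Equivalently, it is an irreducible factor of the minimal operator of $f$, up to isomorphism. Every factor of a sum is a factor of one of the summands.

The formal solutions at infinity of a module decompose as $V=\bigoplus_qV_q$, where $V_q$ consists of solutions with exponential part $\exp(q)$ [12, Ch. 3]. We call $q$ an *exponent*, with multiplicity $\dim V_q$. An exponent $\lambda y^{1/e}$, with $\lambda\ne0$ and $e$ a positive integer, has *level* $e$. Its $e$ conjugates form an *orbit* and share one multiplicity.

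We call an irreducible module $N$ *admissible* if it meets three conditions:

- It is non-singular on $\mathbb C^*$, disregarding apparent singularities.
- It is regular singular at $0$, and its monodromy $T$ there has eigenvalues in $\{\pm1\}$.
- Each of its exponents is a non-zero monomial $\lambda y^{1/e}$.

For such a module, we define

$$R=\dim V,\qquad \iota=\sum_q\frac{\dim V_q}{\operatorname{level}(q)},\qquad v=\operatorname{rank}(T-1),$$

and let $\nu$ be the algebraic multiplicity of $-1$ as an eigenvalue of $T$.

Let $\mathcal W$ be the algebra of differential operators with polynomial coefficients. The Fourier–Laplace transform $t\mapsto-\partial_y$, $\partial_t\mapsto y$ is an equivalence on $\mathcal W$-modules. A simple holonomic $\mathcal W$-module is either a delta module at a point or the minimal extension of an irreducible differential module.

We use the following case of the stationary phase formula of Bloch–Esnault and García López; see [21, Cor. 2.3 and Lemma 3.5] and [22, Thm. 5.1].

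**Stationary phase.** *Let $E$ be an irreducible module over $\mathbb C(t)$, singular at most at $0$, $\infty$, and one point $t_0\ne0$. Suppose it is regular singular at $t_0$ and $\infty$, with monodromies $T_{t_0},T_\infty$ whose eigenvalues lie in $\{\pm1\}$. Suppose its exponents at $0$ are non-zero monomials $\lambda t^{-1/e}$. Then the transform of its minimal extension gives an irreducible module over $\mathbb C(y)$, non-singular on $\mathbb C^*$ and regular singular at $0$, with the following data.*

1. *Each orbit $\lambda t^{-1/e}$ gives an orbit of level $e+1$ with the same multiplicity. It consists of the critical values of $\lambda t^{-1/e}-yt$.*
2. *The only other exponent is $-t_0y$, with multiplicity $\operatorname{rank}(T_{t_0}-1)$. Its formal monodromy is conjugate to the restriction of $T_{t_0}$ to $\operatorname{im}(T_{t_0}-1)$.*
3. *If $T_0$ is the monodromy at $y=0$, its restriction to $\operatorname{im}(T_0-1)$ is conjugate to $T_\infty$.*

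Conventions on orientation and duality do not matter here, because a matrix with eigenvalues in $\{\pm1\}$ is conjugate to its inverse and its transpose.

### B.2 The effect of one layer

Fix $\ell$ and $a\in\{\tfrac12,1,\tfrac32,\dots\}$, and put $c=c_\ell$ and $\varepsilon=(-1)^{2a}$. Assume inductively that all factors of $f_{\ell-1}$ are admissible, starting from $f_0=0$. Let $F_a$ be the density on $(0,\infty)$ of $Z(Y_{\ell-1}+c)$, where $Z\sim\mathrm{Gamma}(a,1)$. Then

$$F_a(y)=\frac{y^{a-1}}{\Gamma(a)}\int e^{-yt}\,g(dt).$$

Here $g$ is $t^a$ times the law of $1/(Y_{\ell-1}+c)$, restricted to finite values. On $(0,1/c)$, with $1/0=\infty$, it has the analytic density $g_0(t)=t^{a-2}f_{\ell-1}(1/t-c)$. It may also have an atom at $1/c$.

The Laplace transform is injective on tempered distributions supported in $[0,\infty)$. So the $\mathcal W$-module generated by $y^{1-a}F_a$ is exactly the Fourier–Laplace transform of $\mathcal Wg$.

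The kernel of the restriction $\mathcal Wg\to\mathcal Wg_0$ consists of distributions supported at the endpoints, and each of these is killed by a polynomial. Thus $\mathcal Wg$ has finite length. Its composition factors are the minimal extensions of the factors of $g_0$, together with some delta modules.

It follows that the factors of $F_a$ are of two kinds:

- Every factor $N$ of $f_{\ell-1}$ gives a factor $\Phi_{a,c}N$. We obtain it by substituting $1/t-c$, multiplying by $t^a$, transforming the minimal extension, and multiplying by $y^a$.
- Any other factor comes from a delta module at some $t_0$, and is the rank-one module of $y^ae^{-t_0y}$.

The function $F_a$ is a finite sum of solutions of operators of the form (A.1), so it has no zero exponent. In the second case we therefore have $t_0\ne0$. Such a factor is admissible, with $\iota=1$ and $\nu=\mathbf 1_{\varepsilon=-1}$.

We now apply stationary phase to $N'=\Phi_{a,c}N$, using primes for its data. The polar part of $(1/t-c)^{1/e}$ at $t=0$ is $t^{-1/e}$. If $c>0$, the module being transformed has monodromy $T$ at $t_0=1/c$ and scalar monodromy $\varepsilon$ at infinity. If $c=0$, it is non-singular on $\mathbb C^*$ and has monodromy $\varepsilon T$ at infinity.

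By parts 1 and 2, every orbit of $N$ moves up one level and keeps its multiplicity. If $c>0$, the exponent $-y/c$ is added with multiplicity $v$. Hence

$$\iota'=\iota+\mathbf 1_{c>0}\,v,\qquad R'=R+\iota'.\tag{B.1}$$

By part 3, $\varepsilon T'-1$ has rank $R$. On its image, $T'$ is the identity if $c>0$, and is conjugate to $T$ if $c=0$. On the quotient, which has dimension $\iota'$, it is the scalar $\varepsilon$. So $N'$ is admissible, which continues the induction. Since $0<R<R'$, the matrix $T'$ is not scalar. We conclude that

$$\nu'=\mathbf 1_{c=0}\,\nu+\mathbf 1_{\varepsilon=-1}\,\iota',\qquad v'\ge1.\tag{B.2}$$

If $c>0$, we also have $(T'-1)(T'-\varepsilon)=0$. In that case,

$$v'=\begin{cases}\iota',&\varepsilon=-1,\\ R,&\varepsilon=1,\end{cases}\qquad\text{and }T'\text{ is scalar on }\operatorname{im}(T'-1).\tag{B.3}$$

### B.3 Linear networks

Let $N_1$ be the module of $y^{a_1}e^{-y}$, and let $N_\ell=\Phi_{a_\ell,c_\ell}N_{\ell-1}$. By §B.2, $N_\ell$ is a factor of $f_\ell$. We mark its data with the subscript $\ell$.

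The exponents of $N_d$ consist of one orbit of level $d$ with multiplicity one and, for each $\ell\ge2$ with $c_\ell>0$, one orbit of level $d-\ell+1$ with multiplicity $v_{\ell-1}$. Computing the critical values gives (8). We have $v_1=\mathbf 1_{n_1\text{ odd}}$, and $v_\ell\ge1$ for $\ell\ge2$. Therefore *$N_d$ has at least two levels exactly when the condition on the right of (3) fails.*

Suppose now that all $c_\ell>0$. Put $R_0=0$ and $\delta_\ell=\iota_\ell-R_{\ell-1}$, so that $\delta_1=1$. Equation (B.1) gives

$$R_\ell=2R_{\ell-1}+\delta_\ell,\qquad\delta_{\ell+1}=v_\ell-R_{\ell-1}.$$

By (B.3), which also describes $N_1$, we have $\delta_{\ell+1}=\delta_\ell$ if $n_\ell$ is odd and $\delta_{\ell+1}=0$ if $n_\ell$ is even. Hence $\delta_\ell=\mathbf 1_{\ell\le J}$, and

$$R_d=\sum_{\ell=1}^J2^{d-\ell}=2^d-2^{d-J}.\tag{B.4}$$

Moreover, (B.3) for $N_{d-1}$ and part 2 of stationary phase show that *the formal monodromy of $N_d$ is scalar on $V_{-y/c_d}$.*

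### B.4 ReLU networks

Define $N_\ell$ as in §B.3, with shape $1/2$ in every hidden layer and $n_d/2$ in the output layer. We show by induction that $N_\ell$ is a factor of the ReLU density $f_\ell$. For $\ell<d$,

$$f_\ell=\sum_{k=1}^{n_\ell}2^{-n_\ell}\binom{n_\ell}{k}F_{k/2}=f_\ell^{\rm odd}+f_\ell^{\rm even},$$

where we split the sum by the parity of $k$.

*The odd part has $N_\ell$ as a factor.* The module $N_\ell$ is a factor of $F_{1/2}$, directly for $\ell=1$ and by §B.2 otherwise. Differentiating the gamma density gives $aF_{a+1}=(a-1-\theta)F_a$. So $f_\ell^{\rm odd}=Q(\theta)F_{1/2}$ for a polynomial $Q$, which is non-zero because its summands have distinct degrees. The module of $F_{1/2}$ modulo that of $f_\ell^{\rm odd}$ is a quotient of the module of $Q(\theta)$. All exponents of this quotient vanish, so it cannot contain $N_\ell$.

*The even part does not.* Let $b$ be the largest index at most $\ell$ with $c_b>0$, and set $m_\ell=\ell-b+1$. Induction using (B.1) and (B.2) gives three statements:

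- Every factor of $f_\ell$ has $\nu\le m_\ell\,\iota$.
- Every factor of $f_\ell^{\rm even}$ has $\nu\le(m_\ell-1)\,\iota$.
- The module $N_\ell$ has $\nu=m_\ell\,\iota$.

Indeed, if $c_\ell>0$, then $m_\ell=1$ and $\nu'=\mathbf 1_{k\text{ odd}}\,\iota'$. If $c_\ell=0$, then $\iota'=\iota$ and $\nu'=\nu+\mathbf 1_{k\text{ odd}}\,\iota$. The additional rank-one factors also obey both bounds. Since $\iota_\ell\ge1$, the module $N_\ell$ is not a factor of $f_\ell^{\rm even}$.

As $f_\ell^{\rm odd}=f_\ell-f_\ell^{\rm even}$, it follows that $N_\ell$ is a factor of $f_\ell$. The output layer is covered by §B.2. Thus the ReLU prior has the same factor $N_d$ as a linear network with all hidden widths equal to one and the same $c_\ell$.

## C Derivation of the Galois obstruction

Let $\Bbbk$ be the algebraic closure of $\mathbb C(y)$ inside the Puiseux series in $1/y$. This embedding defines exponents for modules over $\Bbbk$. We call such a module $E$ an *obstruction* for $f$ if:

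- Its Picard–Vessiot field lies in that of the minimal equation of $f$ over $\Bbbk$.
- Its Galois group $H$ is a connected, non-abelian simple group with trivial center.
- Two of its exponents are linearly independent over $\mathbb C$.

In this appendix, we assume that $N_d$ has at least two levels and construct an obstruction for $f_d$.

### C.1 The identity component

Let $G\subset GL(V)$ be the Galois group of $N_d$ over $\mathbb C(y)$. It acts irreducibly, and its identity component $G^\circ$ is the Galois group over $\Bbbk$.

We recall two facts from [12, Ch. 3]. First, $G$ contains the formal monodromy $\gamma$, which permutes the spaces $V_q$ within each orbit. Second, $G^\circ$ contains the exponential torus $\mathbb T=\operatorname{Hom}(\Lambda,\mathbb C^*)$, where $\Lambda$ is the additive group generated by the exponents. This torus acts on $V_q$ with weight $q$. Each representation of $G^\circ$ gives a module over $\Bbbk$ whose exponents are its $\mathbb T$-weights.

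The algebraic functions in the Picard–Vessiot field of $N_d$ branch only over $0$ and $\infty$, so they form a field $\mathbb C(y^{1/s})$. Hence $G/G^\circ$ is cyclic, and either $\gamma$ or the monodromy $T$ generates it.

Write $V=U_1\oplus\dots\oplus U_m$ for the decomposition into $G^\circ$-isotypic components. Both $\gamma$ and $T$ permute these cyclically. Each $U_i$ is irreducible, because $\mathbb T$ has a weight of multiplicity one.

A matrix that cyclically permutes $m$ summands is conjugate to its multiple by a primitive $m$-th root of unity. Since the eigenvalues of $T$ lie in $\{\pm1\}$,

$$m\le2,\qquad\text{and}\qquad m=2\implies\nu_d=R_d/2.\tag{C.1}$$

### C.2 Biases in every layer

Suppose that all $c_\ell>0$. We prove that $G^\circ\supset SL(V)$.

Let $V_*=V_{-y/c_d}$, which is non-zero, and let $V'$ be the sum of the other $V_q$. If $m=2$, then $\gamma$ exchanges the two summands of $V_*=(V_*\cap U_1)\oplus(V_*\cap U_2)$. This is impossible because $\gamma$ is scalar on $V_*$. So $m=1$, and $\mathfrak g=\operatorname{Lie}G$ acts irreducibly.

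The only exponent of level one is $-y/c_d$. Therefore $\mathbb T$ has a one-parameter subgroup that scales $V_*$ and fixes $V'$. It gives a grading $\mathfrak g=\mathfrak g_-\oplus\mathfrak g_0\oplus\mathfrak g_+$, with

$$\mathfrak g_+\subset\operatorname{Hom}(V',V_*),\qquad\mathfrak g_-\subset\operatorname{Hom}(V_*,V'),$$

and with $\mathfrak g_0$ preserving $V_*$ and $V'$. Each piece is $\mathbb T$-stable, so $\mathfrak g_\pm$ split according to the summands $V_q$ of $V'$.

Irreducibility has two consequences:

1. The common kernel of $\mathfrak g_+$ in $V'$ is $\mathfrak g$-stable, so it is zero.
2. If $S\subset V_*$ is $\mathfrak g_0$-stable, then $S\oplus\mathfrak g_-S$ is $\mathfrak g$-stable. So $V_*$ is $\mathfrak g_0$-irreducible, and $\mathfrak g_-V_*=V'$.

Choose an exponent $p$ of level $d$, so that $\dim V_p=1$. Let $\xi$ be a non-zero functional vanishing on every other $V_q$, and set

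$$S=\{w\in V_*:w\otimes\xi\in\mathfrak g\}.$$

By the first consequence, $S\ne0$. Let $X\in\mathfrak g_0$ be a $\mathbb T$-weight vector. If its weight is non-zero, it kills $V_*$. If its weight is zero, then $[X,w\otimes\xi]=(Xw-\lambda w)\otimes\xi$, where $\lambda$ is its eigenvalue on $V_p$. So $S$ is $\mathfrak g_0$-stable, and $S=V_*$.

Next, let $V_q\subset V'$ with $q\neq p$. For $X\in\mathfrak g\cap\operatorname{Hom}(V_*,V_q)$ and $w\in V_*$, we have $[X,w\otimes\xi]=Xw\otimes\xi$. By the second consequence, these elements span $\operatorname{Hom}(V_p,V_q)$.

Thus $\mathfrak g$ contains $\operatorname{Hom}(V_p,V_q)$ for every $q\ne p$. The same argument for the dual representation shows that it contains every $\operatorname{Hom}(V_q,V_p)$. These spaces generate $\mathfrak{sl}(V)$.

The conjugation action of $G^\circ$ on $\mathfrak{sl}(V)$ has image $PGL_{R_d}$. Its exponents include $p+y/c_d$ and a non-zero difference of two conjugates of $p$, and these are linearly independent. We obtain an obstruction with

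$$\dim H=R_d^2-1.\tag{C.2}$$

### C.3 General patterns of biases

We now assume only that $N_d$ has at least two levels. Up to scalars, the image of $\mathfrak g$ in $\operatorname{End}(U_1)$ is a direct sum of simple Lie algebras $\mathfrak s_i$. The space $U_1$ is a tensor product of irreducible $\mathfrak s_i$-modules. The action of $G^\circ$ on each $\mathfrak s_i$ gives a module $E_i$ satisfying the first two conditions for an obstruction. Suppose, for a contradiction, that the exponents of each $E_i$ lie on one complex line through zero.

Let $\Sigma$ be the set of exponents of $U_1$. It meets every level of $N_d$, since $\gamma$ preserves levels and permutes the $U_i$ transitively. Within an irreducible $\mathfrak s_i$-module, differences of weights are sums of weights of $\mathfrak s_i$. Grouping tensor factors that share a line, we can therefore write

$$\Sigma=q_0+\Sigma_1+\dots+\Sigma_t,$$

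where the sets $\Sigma_i$ lie on distinct complex lines through zero and each has at least two elements.

If $t=1$, then $\Sigma$ lies on an affine line through two monomials of different levels. Such a line contains no other monomial, so $\Sigma=\{q,q'\}$.

If $t\ge2$, fix a representation of some $s\in\Sigma$ as a sum. Changing two of its summands gives four distinct monomials $s$, $s+\alpha$, $s+\alpha'$, $s+\alpha+\alpha'$, where $\alpha,\alpha'$ are linearly independent. They are not all of one level, and

$$s+(s+\alpha+\alpha')=(s+\alpha)+(s+\alpha').$$

If the two terms on one side had different levels, they would equal the two terms on the other side. So each side has a single level, the two levels differ, and both sides vanish. Hence $\alpha+\alpha'=-2s$ for every such pair of changes. This forces $t=2$ and $|\Sigma_1|=|\Sigma_2|=2$, so $\Sigma=\{\pm q,\pm q'\}$.

In both cases, $N_d$ has exactly two levels, $d$ and some $e<d$. The set $\Sigma$ has equally many exponents of each level, and this number is $d/m\in\{1,2\}$. If $m=1$, this gives $d=e$, because each level is a single orbit. So $m=2$, and two cases remain:

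- **$d=2$.** Then $R_2=3$ is odd, contradicting (C.1).
- **$d=4$.** The orbit of level $e$ contains an opposite pair, so $e=2$. By §B.3, $c_3>0$, $c_4=0$, $R_2=2$, and $\iota_2=1$. Both exponents of level two occur in both $U_1$ and $U_2$, so $v_2=2$. Then (B.1) gives $\iota_3=\iota_4=3$ and $R_4=8$. But (B.2) gives $\nu_4\in\{0,3,6\}$, contradicting (C.1).

Therefore some $E_i$ is an obstruction.

## D Derivation of the lower bounds

We prove the following criterion, and then assemble the main results.

**Criterion.** *If $f$ has an obstruction $E$ with $\dim H>r^2-1$, then $f$ lies in no $r$-tower.*

Besides the Galois correspondence, we use three standard facts. Constant fields are algebraically closed throughout.

- **(F1)** Let $K$ be the algebraic closure of a Picard–Vessiot extension of $K'$. The $K'$-derivations of $K$ that commute with $\partial$ span all $K'$-derivations over $K$. This follows from the description of the Lie algebra and dimension of the Galois group [12, Prop. 1.27 and Cor. 1.30].
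- **(F2)** Over an algebraically closed differential field, a system with Galois group $\Delta$ is gauge equivalent to one whose matrix lies in $\operatorname{Lie}\Delta$. The latter has a fundamental matrix in $\Delta$, on which the Galois group acts by right multiplication. If the original matrix lies in the Lie algebra of a connected group, then $\Delta$ and the gauge transformation can be taken in that group [12, Prop. 1.31 and Cor. 1.32].
- **(F3)** The Galois group of a system over an algebraic function field is unchanged, up to base change, by extension of the constants [18, §1.3].

### D.1 Reduction to one hypergeometric step

Suppose $f$ lies in an $r$-tower. We work in a differential closure $\Omega$ of its top field. This field is algebraically closed, has constants $\mathbb C$, and contains a fundamental matrix for every linear system over it. We enlarge the tower to

$$\Bbbk=K_0\subset K_1\subset\dots\subset K_n\subset\Omega,$$

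where each field is the algebraic closure of a Picard–Vessiot extension of type (b), (c), or (d).

Let $F\subset\Omega$ be the Picard–Vessiot field over $\mathbb C(y)$ of the minimal equation of $f$. By minimality, the Galois conjugates of $f$ span its solution space. Each Galois automorphism of $F$ extends step by step to an embedding of $FK_n$ in $\Omega$, by uniqueness of Picard–Vessiot extensions. This embedding sends our tower to another of the same kind. Concatenating finitely many such towers, we may assume that $F\subset K_n$. Then $E$ has trivial Galois group over $K_n$.

Let $j\geq1$ be the first index at which the group of $E$ is no longer $H$, and let $L/K_{j-1}$ be the Picard–Vessiot extension used at that step. The group of $E$ over $L$ is normal in $H$. It is a proper subgroup, because an algebraic extension does not change a connected Galois group. So it is trivial, and $H$ is a quotient of $\operatorname{Gal}(L/K_{j-1})$.

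A step of type (b) has an abelian group. For type (c), $H$ would be a quotient of a commutator subgroup contained in $SL_r$, contradicting $\dim H>r^2-1$. So the step has type (d), with some argument $u\in K_{j-1}$.

Let $t$ be the least index with $u\in K_t$. For $t\le s<j$, let $\Delta_s$ be the Galois group over $K_s$ of the direct sum of $E$ and this hypergeometric equation. Each $\Delta_s$ projects onto $H$, and each is normal in its predecessor. If $\Delta_s\supset H\times1$, then

$$\Delta_{s+1}\supset[H\times1,\Delta_{s+1}]=H\times1.$$

But $\Delta_{j-1}\supset H\times1$ would mean that $E$ still has group $H$ over $L$. To reach a contradiction, it is therefore enough to prove that

$$\Delta_t\supset H\times1.\tag{D.1}$$

### D.2 Algebraic arguments

Suppose $t=0$. If (D.1) fails, then $\Delta_0\cap(H\times1)$ is a proper normal subgroup of $H$, and hence trivial. The Picard–Vessiot field of $E$ then lies in that of the hypergeometric equation. So $E$ is a subquotient of a tensor construction on that equation, and its exponents are integer combinations of the exponents of that equation.

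As an equation in $u$, the operator $P(\theta_u)-uQ(\theta_u)$ has only regular singularities if $\deg P=\deg Q$ or if one polynomial vanishes. Otherwise it has one irregular point. Its exponents there are constant multiples of $u^{1/(\deg P-\deg Q)}$, as its Newton polygon shows.

After substituting the Puiseux series $u(y)$, all exponents are thus multiples of the polar part of one series. So the exponents of $E$ lie on one complex line through zero. This contradicts the definition of an obstruction.

### D.3 Transcendental arguments

Suppose $t\ge1$, and put $K=K_t$ and $K'=K_{t-1}$. Then $u$ is transcendental over $K'$. We will use derivations that move $u$ while fixing $y$.

Let $M$ be the Galois group of the hypergeometric equation over $\overline{\mathbb C(u)}$, with derivation $d/du$. Write $\mathfrak h,\mathfrak m$ for the Lie algebras of $H,M$, and set $\mathfrak l=\mathfrak h\oplus\mathfrak m$. By (F2), we can present $E$ by a matrix $A\in\mathfrak h\otimes\Bbbk$, and the hypergeometric equation by $B\in\mathfrak m\otimes\overline{\mathbb C(u)}$. For a $K'$-derivation $D$ of $K$, set

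$$C_\partial=(A,\,B\,\partial u),\qquad C_D=(0,\,B\,Du).$$

If $D$ commutes with $\partial$, then $D-C_D$ commutes with $\partial-C_\partial$, by the chain rule and $DA=0$.

Put $\mathfrak d=\operatorname{Lie}\Delta_t\subset\mathfrak l$. By (F2), some $g\in(H\times M)(K)$ conjugates $\partial-C_\partial$ to $\partial-\tilde C_\partial$, with $\tilde C_\partial\in\mathfrak d\otimes K$. It conjugates $D-C_D$ to $D-\tilde C_D$, where

$$\tilde C_D=g^{-1}C_Dg-g^{-1}Dg\in\mathfrak l\otimes K$$

is $K$-linear in $D$. For $D$ commuting with $\partial$, the commutation relation becomes

$$\partial\tilde C_D-[\tilde C_\partial,\tilde C_D]=D\tilde C_\partial\in\mathfrak d\otimes K.$$

Hence the class $X$ of $\tilde C_D$ in $(\mathfrak l/\mathfrak d)\otimes K$ solves $\partial X=[\tilde C_\partial,X]$. Taking a fundamental matrix $\Psi$ in $\Delta_t$, we have $X=\operatorname{Ad}(\Psi)\eta$ for a constant $\eta\in\mathfrak l/\mathfrak d$. Since $X$ has entries in $K$, it is fixed by the Galois group. So $\eta$ is $\Delta_t$-invariant, and $X=\eta$.

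This shows that $\tilde C_D$ normalizes $\mathfrak d\otimes K$. By (F1) and linearity, the same holds for every $K'$-derivation $D$. Consequently, the Lie algebra

$$\mathfrak u=\operatorname{Ad}(g)(\mathfrak d\otimes K)$$

is stable under $D-\operatorname{ad}C_D$ for every such $D$.

First take $D$ with $Du=0$. Applying $D$ to a reduced row echelon basis of $\mathfrak u$ gives vectors of $\mathfrak u$ whose pivot entries vanish, and these must be zero. So this basis has entries in $\overline{K'(u)}$.

Next take $D$ with $Du=1$. The basis then spans a submodule of the system $dX/du=[(0,B),X]$ over $\overline{K'(u)}$, whose constants are $K'$. By (F3), the system with matrix $B$ still has Galois group $M$ over this field. The submodule corresponds to an $M$-stable space of solutions. Since a fundamental matrix can be taken in $M$, the subspace $\mathfrak u$ is itself stable under $1\times M$.

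For $(X_1,X_2)$ and $(X_1',X_2')$ in $\mathfrak u$, we therefore have

$$([X_1,X_1'],0)=[(X_1,X_2),(X_1',X_2')]-[(0,X_2),(X_1',X_2')]\in\mathfrak u.$$

The algebra $\mathfrak u$ projects onto $\mathfrak h\otimes K$, and $[\mathfrak h,\mathfrak h]=\mathfrak h$. So $\mathfrak u\supset\mathfrak h\otimes K$. As $\operatorname{Ad}(g)$ preserves this ideal, $\mathfrak d\supset\mathfrak h$. This proves (D.1), and with it the criterion.

### D.4 Proof of the main results

If the condition on the right of (3) or (5) holds, §A.2 gives a closed form. Otherwise, §§B.3–B.4 give a factor $N_d$ with at least two levels, and §C.3 gives an obstruction. The criterion with $r=1$ then excludes a closed form. This proves (3) and (5).

Now let $\beta_2,\dots,\beta_d>0$, and exclude the linear case with $d=2$ and $n_1$ even. By (C.2) and the criterion, $\rho(f_d)\ge R_d$. By (B.4) and §B.4, $R_d=2^d-2^{d-J}$ for a linear network and $R_d=2^d-1$ for a ReLU network.

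For a ReLU network, $f_d$ is a finite sum of solutions of equations (7), each of order at most $2^d-1$. This proves (6).

For a linear network, the ranks of the factors of $f_d$ sum to at most $2^d-1$. Those other than $N_d$ therefore have total rank at most $2^{d-J}-1<R_d$. So the minimal operator is a product of operators of order at most $R_d$, and variation of constants places $f_d$ in an $R_d$-tower. This proves (4). Equation (2) is the case $d=2$ of (3) and (4). $\square$
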